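# STRATA: Unbiased and Near-Optimal Risk Sketching for Deep Analytic Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep analytic continual learning replaces a data stream by additive moments that determine the squared-error risk $\mathcal L$ of a depth-$L$ multilinear head with $C$ outputs. Whitaker et al. compress these exponentially large moments to $O(m^2+mC)$ numbers, with bias $O(L/m)$ and error $O(\sqrt{L/m})$. No isotropic embedding can take the worst-case bias of their estimator below order $1/m$. We give a different estimator, with the same order of storage, that is exactly unbiased and has root-mean-square error
$$O\Big(\frac{\sqrt{\mathcal L\Lambda\log m}}{m}+\frac{\Lambda}{m^{3/2}}\Big)$$
at every depth. Here $\Lambda$ is the tensor-norm scale that appears in their bound. The summary remains single-pass, additive and exemplar-free. We prove that, among all linear sketches of the moments, the second term is optimal up to a constant and the first up to a factor $\log m$. A median of independent copies makes the guarantee uniform over a subspace, or over all network weights, with storage linear in the number of parameters.

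## 1. Introduction

Analytic continual learning keeps second-order statistics of frozen features and discards the samples [2]. Whitaker et al. [1] extend this approach to deep heads whose output is linear in a tensor product of $L$ fixed feature maps. Their method, TESSAL, embeds that product in $\mathbb R^m$ by a Chain TensorSketch and stores the second moments of the embedded features.

Their main theorem [1, Theorem 2] describes how well the stored moments reproduce the risk. The sketched risk has a nonnegative bias of at most $6e(L-1)\Lambda/m$, where $\Lambda$ is the squared norm of the parameter tensor times the mean squared norm of the data tensor. It converges at rate $\sqrt{L/m}$. Their guarantee for an $r$-dimensional subspace requires width $m=\Omega(Lr^2/(\varepsilon^2\delta))$.

Better embeddings improve the dependence on $r$ and $\delta$ [4–6], but they leave the dependence on $m$ unchanged (Proposition 1). The bias matters most when the risk is small compared with $\Lambda$, as it is for a well-fitted head. How accurately can $m^2$ linear measurements of the moments determine the risk?

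We answer this up to a logarithm with **STRATA** (**S**ketched **T**ensor **R**isk by **A**dditive **T**elescoping **A**pproximation). First, random probes split the space of functions on the data into orthogonal bands of geometrically growing dimension. Second, each band receives its own sketch width. Early bands can be very sensitive to sketching noise, but their low dimension makes wide sketches affordable. Third, each band pairs two independent sketches, which removes the bias. Table 1 compares the resulting guarantees.

**Table 1.** Summaries of size $O(m^2)$ for one output, with $\Lambda=1$ and risk $q\le1$. Errors hold with constant probability, and constants are omitted.

| Summary | Bias | Error | Storage for error $q/2+\eta$ |
|---|---|---|---|
| TESSAL [1] | $L/m$ | $\sqrt{qL/m}+L/m$ | $L^2\eta^{-2}$ |
| Same estimator, Gaussian embedding | $1/m$ | $\sqrt{q/m}+1/m$ | $\eta^{-2}$ |
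| Moment tensor sketched as one vector | $0$ | $1/m$ | $\eta^{-2}$ |
| **STRATA** | $0$ | $\sqrt{q\log m}/m+m^{-3/2}$ | $\eta^{-4/3}$ |
| Lower bound for moment sketches | | see Theorem 2 | $\eta^{-4/3}$ |

We make three contributions.

- **Zero Bias and a Faster Rate.** At the same order of storage, the convergence rate improves from $\sqrt{L/m}$ to $\sqrt{\log m}/m$. The error at small risk improves from $L/m$ to $m^{-3/2}$.
- **Uniform Risk Preservation.** The bound extends to subspaces and to the whole nonlinear family of heads, with logarithmic dependence on $1/\delta$. It therefore covers weights chosen after seeing the sketch.
- **Matching Lower Bounds.** The exponent $3/2$ is optimal for every linear sketch of the moments and every decoder.

## 2. Related Work

**Recursive tensor sketching.** TensorSketch [3] has variance exponential in the degree, which Ahle et al. [4] reduce to linear by recursion. Gaussian tensor networks give subspace embeddings of dimension $O(L(r+\log(1/\delta))/\varepsilon^2)$ [5, 6]. Tensor-train probes of rank proportional to $L$ suffice for trace estimation and Nyström approximation [7, 8], and our probes are a hashed analogue of these. We take the chain and its parameter contraction from [1]. Removing $L$ from the variance only requires widening the inner links. The improved dependence on $m$ comes from the new estimator.

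**Deflation and variance reduction.** Treating a dominant subspace separately underlies Hutch++ [9] and the length estimators of [10]. Those methods count matrix–vector products and can retain the dominant subspace exactly, whereas we cannot store even one of its vectors. Our allocation of widths follows the idea of multilevel Monte Carlo [11]. Lemma 2 is a residual-decrease argument of the kind used for randomly pivoted Cholesky [12]. Combining medians with VC bounds is standard [19].

**Sketching quadratic forms.** Andoni et al. [13] give tight bounds for purely multiplicative error, where the size must grow with the ambient dimension. Their sketch compresses a square root of the matrix and is not linear in the matrix. Linear sketches have been studied for norms and eigenvalues [14, 15], with lower bounds that hide a spike in Gaussian noise. Our noise must be positive semidefinite with small trace. We handle this with a change of density in the spirit of Lewis [16] and an iteration modeled on Gross's golfing scheme [17]. Our second lower bound adapts the correlation-testing method of [18].

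## 3. Preliminaries and the Plug-In Barrier

**Multilinear heads.** Let $\mathcal D$ be a finitely supported distribution of pairs $(x,y)$ with $y\in\mathbb R^C$, such as the empirical distribution of a stream. Write $\mathbb E_{\mathcal D}$ for averages over the data and $\mathbb E$ for averages over sketches. Fix $L\ge2$ and maps $\phi_\ell(x)\in\mathbb R^{k_\ell}$, and put
$$P(x)=\phi_L(x)\otimes\cdots\otimes\phi_1(x)\in\mathbb R^{D_L}.$$
A head is a function $f_\theta(x)=G(\theta)^\top P(x)$ with $G(\theta)\in\mathbb R^{D_L\times C}$. The main example is the decoupled-gate MLP (DG-MLP) of [1], for which $\phi_1(x)=x$ and
$$G(\theta)_{(i_L,\dots,i_1),c}=(W_L)_{c,i_L}\cdots(W_1)_{i_2,i_1}.$$
Define
$$\mathcal L(\theta)=\mathbb E_{\mathcal D}\|f_\theta(x)-y\|^2,\qquad \tau=\mathbb E_{\mathcal D}\|P\|^2,\qquad \Lambda(\theta)=\tau\|G(\theta)\|_F^2 .$$

**Definition 1 (Moment Sketch).** A moment sketch of size $s$ is a random linear map, independent of the data, from
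$$\big(\mathbb E_{\mathcal D}[PP^\top],\ \mathbb E_{\mathcal D}[yP^\top],\ \mathbb E_{\mathcal D}\|y\|^2\big)$$
to $\mathbb R^s$. A decoder estimates $\mathcal L(\theta)$ from the map, its output and $\theta$.

Such a summary can be accumulated by summing over samples and dividing by their count. It does not depend on the order of the tasks. TESSAL is a moment sketch whose decoder is the *plug-in* estimate $\mathbb E_{\mathcal D}\|(SG)^\top SP-y\|^2$.

**Proposition 1 (Plug-In Barrier).** For every random $S\in\mathbb R^{m\times D_L}$ with $\mathbb E S^\top S=I$, some instance with $\Lambda=1$ has plug-in bias at least $1/m-1/D_L$.

## 4. STRATA

### 4.1 Chains of Prescribed Output Width

A *link* of width $w$ is the degree-two TensorSketch
$$e_i\otimes e_j\mapsto s_i s'_j\,e_{h(i)+h'(j)\bmod w}.$$
The hashes $h,h'$ are uniform and pairwise independent, and the signs $s,s'$ are uniform and four-wise independent. These four objects are mutually independent.

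An *$a$-chain* $S:\mathbb R^{D_L}\to\mathbb R^a$ starts with mode $1$ and absorbs modes $2,\dots,L$ through independent links. The last link has width $a$, and the others have width $9La$. The vector $SP(x)$ is computed by FFTs.

For a DG-MLP, $SG(\theta)$ is computed by the shift-and-hash recursion of [1]. Start from $U_1=W_1$. At step $\ell$, replace each row $u_i$ of $U_{\ell-1}$ by the image of $e_i\otimes u_i$ under link $\ell$, and multiply on the left by $W_\ell$ to get $U_\ell$. By linearity, $U_L=(SG)^\top$.

### 4.2 Single-Pass Multiscale Memory

Let $m=2^J$ with $J\ge1$. Draw the following independently.

1. **Probes.** Draw $2m$ one-chains $\omega_i^\top$, and put $p_i(x)=\langle\omega_i,P(x)\rangle$.
2. **Cuts.** For $0\le j\le J$, draw $t_j$ uniformly from $\{2^j-1,\dots,2^{j+1}-2\}$. Thus $t_0=0$.
3. **Band sketches.** For $0\le j\le J$, draw two $a_j$-chains $S_j,S'_j$, where
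$$a_j=\Big\lceil\max\Big\{\frac{m^2}{J2^j},\ \frac{m^{3/2}}{2^{j/2}}\Big\}\Big\rceil. \tag{1}$$
Put $z_j=S_jP$ and $z'_j=S'_jP$. Note that $a_J=m$.

With $\zeta=(p,z_J,z'_J)\in\mathbb R^{4m}$, the learner stores
$$\begin{gathered}
\mathbb E_{\mathcal D}[\zeta\zeta^\top],\qquad \mathbb E_{\mathcal D}[y\zeta^\top],\qquad \mathbb E_{\mathcal D}\|y\|^2,\qquad \tau,\\
\mathbb E_{\mathcal D}[z_jp_{\le t_{j+1}}^\top],\qquad \mathbb E_{\mathcal D}[z'_jp_{\le t_{j+1}}^\top]\qquad(j<J).
\end{gathered}\tag{2}$$
The wider a sketch is, the fewer probes it is paired with.

### 4.3 Data-Free Risk Evaluation

Let $\mathcal H=L^2(\mathcal D)$. Operators on $\mathcal H$ act coordinatewise on $\mathcal H^C$. Let $N_t$ project orthogonally onto the complement of $\operatorname{span}(p_1,\dots,p_t)$, with $N_0=I$. The bands
$$\Pi_j=N_{t_j}-N_{t_{j+1}}\quad(j<J),\qquad \Pi_J=N_{t_J}$$
are orthogonal projections that sum to $I$. Form the sketched residuals
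$$\rho_j=(S_jG)^\top z_j-y,\qquad \rho'_j=(S'_jG)^\top z'_j-y .$$
The estimator is
$$\widehat{\mathcal L}(\theta)=\sum_{j=0}^J\langle\rho_j,\Pi_j\rho'_j\rangle. \tag{3}$$

It can be evaluated from (2). Indeed, for $\psi,\psi'\in\mathcal H^C$,
$$\langle\psi,(I-N_t)\psi'\rangle=\operatorname{tr}\Big(\mathbb E_{\mathcal D}[\psi p_{\le t}^\top]\;\mathbb E_{\mathcal D}[p_{\le t}p_{\le t}^\top]^{+}\;\mathbb E_{\mathcal D}[p_{\le t}\psi'^\top]\Big), \tag{4}$$
where $+$ denotes the pseudoinverse. Each term of (3) with $j<J$ is a difference of two such expressions. The last term also needs $\langle\rho_J,\rho'_J\rangle$, which the first line of (2) supplies.

> **Algorithm 1: STRATA**
>
> *Ingest.* For each sample, compute the probes and band sketches, add its contribution to (2), and discard it.
>
> *Query.* Given $\theta$, contract $G(\theta)$ through every $S_j$ and $S'_j$. Return (3), evaluated using (4).

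## 5. Theoretical Analysis

We state the upper bound first and then its optimality. All proofs are in Appendix A.

**Theorem 1 (Unbiased, Depth-Free and Uniform Risk Preservation).** The summary (2) is a moment sketch of size $O(m^2+mC)$. The following hold for every depth and every $\mathcal D$.

**(a) Zero Bias.** For every $\theta$, $\ \mathbb E\widehat{\mathcal L}(\theta)=\mathcal L(\theta)$.

**(b) Variance Bound.** For every $\theta$,
$$\operatorname{Var}\widehat{\mathcal L}(\theta)\le\sigma(\theta)^2:=5400\,\frac{\log_2m}{m^2}\,\mathcal L(\theta)\Lambda(\theta)+81000\,\frac{\Lambda(\theta)^2}{m^3}.$$

**(c) Uniform Risk Preservation.** Suppose $\theta\in\mathbb R^r$ and the entries of $G(\theta)$ are polynomials of degree at most $g$, with $g\ge1$. Let $\widehat{\mathcal L}_{\rm med}$ be the median of
$$n\ge K\big(r\log(2g)+\log(1/\delta)\big)$$
independent copies, where $K$ is a universal constant. With probability at least $1-\delta$,
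$$|\widehat{\mathcal L}_{\rm med}(\theta)-\mathcal L(\theta)|\le3\sigma(\theta)\qquad\text{for all }\theta\in\mathbb R^r.$$

**Insight.** Projecting away about $2^j$ probes reduces the sensitivity to sketching noise by a factor of about $2^j$. Band $j$ costs about $2^ja_j$ numbers, and its first-order variance scales as $1/(2^ja_j)$. Every band therefore behaves like a sketch of width nearly $m^2$. The second-order variance grows with $j$ and reaches $m^{-3}$ in the last band.

Part (c) covers an $r$-dimensional subspace with $g=1$, and the entire DG-MLP family with $g=L$. For a subspace with one output and zero labels, $\mathcal L\le\Lambda$. Error $\varepsilon\Lambda$ then costs
$$O\big((r+\log(1/\delta))\,\varepsilon^{-2}\log(2/\varepsilon)\big)$$
stored moments. The width required in [1] costs $L^2r^4/(\varepsilon^4\delta^2)$.

An additive error term is necessary here. Part (c) of [1, Theorem 2] is printed with purely multiplicative risk error, but its proof establishes preservation of *norms* on the subspace. These statements differ. If $G$ is a basis tensor and the data range over the other basis tensors, the risk is zero, while one hash collision makes the plug-in estimate positive.

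**Corollary 1 (Training on the Sketch).** On the event in Theorem 1(c), for $0<\varepsilon<1$ and all $\theta$,
$$|\widehat{\mathcal L}_{\rm med}-\mathcal L|\le\varepsilon\mathcal L+\eta\Lambda,\qquad \eta=O\Big(\frac{\log m}{\varepsilon m^2}+\frac1{m^{3/2}}\Big).$$
Every minimizer $\hat\theta$ of $\widehat{\mathcal L}_{\rm med}+\eta\Lambda$ satisfies
$$(1-\varepsilon)\mathcal L(\hat\theta)\le\inf_\theta\big\{(1+\varepsilon)\mathcal L(\theta)+2\eta\Lambda(\theta)\big\}.$$

**Theorem 2 (Optimality among Moment Sketches).** There are universal constants $c>0$ and $m_0$ with the following property. Fix $L\ge2$, $m\ge m_0$, a moment sketch of size $m^2$, and any decoder $\widehat{\mathcal L}$.

**(a) Error at Small Risk.** If $k_1\ge m^{3/2}/c$, some one-class DG-MLP instance satisfies
$$\Pr\big[\,|\widehat{\mathcal L}-\mathcal L|>\tfrac12\mathcal L+c\Lambda m^{-3/2}\,\big]>\tfrac14 .$$

**(b) Error at Larger Risk.** If $k_1\ge2m^3$ and $q\in[1/m,1]$, some one-class DG-MLP instance with $\Lambda\in[4,6]$ and $\mathcal L\in[q/5,q]$ satisfies
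$$\Pr\Big[\,|\widehat{\mathcal L}-\mathcal L|>\frac{c}{m}\sqrt{\frac q{\log m}}\,\Big]>\tfrac14 .$$

Consequently, for one output and success probability $3/4$, the optimal dimension-free size of a moment sketch with error $\mathcal L/2+\eta\Lambda$ is $\Theta(\eta^{-4/3})$.

## 6. Conclusion

The $1/m$ bias of sketched analytic learning comes from the plug-in estimator and is not forced by the storage budget. Spreading the same budget over orthogonal bands gives an unbiased estimate whose error is optimal at small risk and within a logarithm of optimal at larger risk. Independent repetition extends the guarantee to all network weights.

## Appendix A. Complete Proofs and Complexity Analysis

### A.1 Proof of Proposition 1 (Plug-In Barrier)

Let $P$ be uniform over the basis tensors, let $y=0$, and let $G$ be a basis tensor. Then $\Lambda=1$ and $\mathcal L=1/D_L$. Averaged over $G$, the expected plug-in estimate is
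$$\frac{\mathbb E\|S^\top S\|_F^2}{D_L^2}\ge\frac{\mathbb E(\operatorname{tr}S^\top S)^2}{mD_L^2}\ge\frac1m,$$
because $S^\top S$ has rank at most $m$ and expected trace $D_L$. ∎

### A.2 Two Lemmas and Proof of Theorem 1

The first lemma is the usual second-moment calculation [1, 3, 4], carried out with unequal widths.

**Lemma 1 (Chain Variance).** An $a$-chain satisfies $\mathbb ES^\top S=I$. For all matrices $U,V$ of the same shape with $D_L$ rows,
$$\operatorname{Var}\langle SU,SV\rangle\le\frac{29}{a}\|U\|_F^2\|V\|_F^2 .$$

*Proof.* Consider one link of width $w$, with inputs written as matrices $A,B$. Its error in the inner product is
$$\sum_{(i,j)\ne(i',j')}\chi_{ij,i'j'}\,s_is_{i'}s'_js'_{j'}A_{ij}B_{i'j'},$$
where $\chi$ indicates a hash collision. This sum has mean zero. In its square, each product of signs has expectation $0$ or $1$, and each product of two indicators has expectation at most $1/w$. With entrywise absolute values, the second moment is therefore at most
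$$\frac1w\,\mathbb E\big[(s^\top|A|s')^2(s^\top|B|s')^2\big]\le\frac9w\|A\|_F^2\|B\|_F^2 .$$
Here we used Cauchy–Schwarz and $\mathbb E(s^\top As')^4\le3\,\mathbb E\|As'\|^4\le9\|A\|_F^4$.

The same bound holds when the inputs have further modes that the link does not touch. The error is then a sum over slices, to which we apply Minkowski's inequality and $\sum_\alpha\|A_\alpha\|_F\|B_\alpha\|_F\le\|A\|_F\|B\|_F$.

Now apply the links in order, with widths $w_2,\dots,w_L$. Taking $A=B$ shows that link $\ell$ multiplies the fourth moment of a norm by at most $1+9/w_\ell$. The successive inner products form a martingale. For unit-norm $U,V$, Cauchy–Schwarz bounds its total variance by
$$\sum_\ell\frac9{w_\ell}\prod_{i<\ell}\Big(1+\frac9{w_i}\Big)=\prod_\ell\Big(1+\frac9{w_\ell}\Big)-1\le e^{1/a}\Big(1+\frac9a\Big)-1\le\frac{29}a .$$
The last step uses $e^{1/a}\le1+2/a$. ∎

Define $T:\mathcal H\to\mathbb R^{D_L}$ by $T\psi=\mathbb E_{\mathcal D}[\psi P]$. Then $T^*u=\langle u,P\rangle$, $\ p_i=T^*\omega_i$, and $\|T\|_F^2=\tau$.

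**Lemma 2 (Band Sensitivity).** For every fixed $\psi\in\mathcal H$,
$$\sum_{j=0}^J2^j\,\mathbb E\|T\Pi_j\psi\|^2\le90\,\tau\|\psi\|^2 .$$

*Proof.* By Lemma 1 with $a=1$, a probe vector is isotropic and satisfies $\mathbb E\langle u,\omega\rangle^2\langle v,\omega\rangle^2\le30\|u\|^2\|v\|^2$. Summing over the images $u$ under $T$ of an orthonormal basis of $\mathcal H$ gives
$$\mathbb E\big[\|T^*\omega\|^2\langle v,\omega\rangle^2\big]\le30\,\tau\|v\|^2. \tag{5}$$

Condition on the first $t$ probes, and put
$$v=TN_t\psi,\qquad \Delta_t=\|N_t\psi\|^2-\|N_{t+1}\psi\|^2=\|(N_t-N_{t+1})\psi\|^2 .$$
Since $N_{t+1}p_{t+1}=0$,
$$|\langle v,\omega_{t+1}\rangle|=|\langle(N_t-N_{t+1})\psi,p_{t+1}\rangle|\le\sqrt{\Delta_t}\,\|T^*\omega_{t+1}\| .$$
Multiply by $|\langle v,\omega_{t+1}\rangle|$ and take the conditional expectation $\mathbb E_t$. Isotropy, Cauchy–Schwarz and (5) give
$$\|v\|^2\le(\mathbb E_t\Delta_t)^{1/2}(30\tau)^{1/2}\|v\|.$$
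Hence $\|v\|^2\le30\tau\,\mathbb E_t\Delta_t$. The decrements telescope, so
$$\sum_{j=0}^J2^j\,\mathbb E\|TN_{t_j}\psi\|^2=\sum_{t=0}^{2m-2}\mathbb E\|TN_t\psi\|^2\le30\,\tau\|\psi\|^2. \tag{6}$$
The equality holds because $t_j$ is uniform on $2^j$ values and independent of the probes.

Finally, for $j<J$,
$$\|T\Pi_j\psi\|^2\le2\|TN_{t_j}\psi\|^2+2\|TN_{t_{j+1}}\psi\|^2 .$$
The sum in the lemma is thus at most three times the left side of (6). ∎

**Proof of Theorem 1.** Every entry of (2) is linear in the moments. The first line has $O(m^2+mC)$ entries. By (1), the number in the second line is at most
$$8\sum_{j<J}2^ja_j\le8\Big(m^2+m^{3/2}\sum_{j<J}2^{j/2}+m\Big)=O(m^2).$$

**Part (a).** Let $\rho=T^*G-y$, so that $\mathcal L=\|\rho\|^2=\sum_j\langle\rho,\Pi_j\rho\rangle$. Put
$$E_j=S_j^\top S_j-I,\qquad E'_j=S_j'^\top S'_j-I,\qquad B_j=T\Pi_jT^*.$$
Then $\rho_j=\rho+T^*E_jG$, and likewise for $\rho'_j$. Therefore
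$$\widehat{\mathcal L}-\mathcal L=\sum_{j=0}^J\Big(\langle E_jG,T\Pi_j\rho\rangle+\langle E'_jG,T\Pi_j\rho\rangle+\langle E_jG,B_jE'_jG\rangle\Big). \tag{7}$$
Conditionally on the probes and cuts, the matrices $E_j,E'_j$ are independent and centered. Every term of (7) has mean zero.

**Part (b).** Under the same conditioning, the terms of (7) are pairwise uncorrelated. Indeed, in the product of two distinct terms, some $E_j$ or $E'_j$ occurs exactly once.

Put $\kappa_j=30/a_j$. By Lemma 1, each of the first two terms at level $j$ has conditional second moment at most $\kappa_j\|G\|_F^2\|T\Pi_j\rho\|_F^2$. For the third, apply Lemma 1 to $E_j$ and then to each entry of $B_jE'_jG$. Its conditional second moment is at most
$$\kappa_j\|G\|_F^2\;\mathbb E_{S'_j}\|B_jE'_jG\|_F^2\le\kappa_j^2\|G\|_F^4\|B_j\|_F^2 .$$
Consequently,
$$\operatorname{Var}\widehat{\mathcal L}\le2\|G\|_F^2\sum_j\kappa_j\,\mathbb E\|T\Pi_j\rho\|_F^2+\|G\|_F^4\sum_j\kappa_j^2\,\mathbb E\|B_j\|_F^2. \tag{8}$$

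Apply Lemma 2 to the coordinates of $\rho$, and separately to the functions $T^*e_\alpha$ for $\alpha\le D_L$. Summing gives
$$\sum_j2^j\,\mathbb E\|T\Pi_j\rho\|_F^2\le90\,\tau\mathcal L,\qquad \sum_j2^j\,\mathbb E\|B_j\|_F^2\le90\,\tau^2 .$$
By (1), $\kappa_j\le30J2^j/m^2$ and $\kappa_j^2\le900\cdot2^j/m^3$. Substitution in (8) proves the bound.

**Part (c).** We use two classical facts.

- *Warren's bound* (see [21]). A list of $N\ge r$ polynomials of degree at most $b$ in $r$ real variables realizes at most $(8ebN/r)^r$ sign patterns.
- *The VC inequality* [20]. Suppose a class of events cuts out at most $\mathsf S$ subsets of any $2n$ points, and $n\ge2/\alpha^2$. With probability at least $1-4\mathsf Se^{-n\alpha^2/8}$, the frequency of every event in $n$ independent trials is within $\alpha$ of its probability.

Let $\xi$ denote the randomness of one copy, and consider the events
$$\mathcal B_\theta=\big\{\xi:(\widehat{\mathcal L}_\xi(\theta)-\mathcal L(\theta))^2-8\sigma(\theta)^2>0\big\}.$$
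Each has probability at most $1/8$, by (a), (b) and Chebyshev's inequality. The quantities $\widehat{\mathcal L}_\xi$, $\mathcal L$ and $\Lambda$ are quadratic in $G$. For fixed $\xi$, membership in $\mathcal B_\theta$ is therefore decided by a polynomial of degree at most $4g$ in $\theta$. Hence $\mathsf S\le(64egn/r)^r$.

Take $\alpha=1/4$. The failure probability is at most $4(64egn/r)^re^{-n/128}$, which is at most $\delta$ when $K$ is large enough. Outside this failure event, for every $\theta$, at least $5/8$ of the copies are within $\sqrt8\,\sigma(\theta)$ of $\mathcal L(\theta)$. So is their median. ∎

**Proof of Corollary 1.** The first claim follows from Theorem 1(c) and the AM–GM inequality. For the second, every $\theta$ satisfies
$$(1-\varepsilon)\mathcal L(\hat\theta)\le(\widehat{\mathcal L}_{\rm med}+\eta\Lambda)(\hat\theta)\le(\widehat{\mathcal L}_{\rm med}+\eta\Lambda)(\theta)\le(1+\varepsilon)\mathcal L(\theta)+2\eta\Lambda(\theta).\quad∎$$

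### A.3 Two Lemmas and Proof of Theorem 2

We first choose convenient coordinates for an arbitrary set of measurements. We then construct positive semidefinite noise that hides small shifts in those coordinates.

**Lemma 3 (Balanced Measurements).** Every space $\mathcal S$ of symmetric $d\times d$ matrices with $\dim\mathcal S\le m^2$ has a basis $(A_i)$ with the following property. For $R=\sum_iA_i^2$ and $Q=I+R/(6m)$,
$$\operatorname{tr}(A_iQ^{-1}A_k)=\delta_{ik},\qquad \operatorname{tr}R\le6m^2 .$$

*Proof.* Let $\mathcal K=\{R\succeq0:\operatorname{tr}R\le6m^2\}$. Given $R\in\mathcal K$, put $Q=I+R/(6m)$. Apply Gram–Schmidt to a fixed basis of $\mathcal S$ in the inner product $\operatorname{tr}(AQ^{-1}A')$. Call the result $(A_i)$, and put $\Phi(R)=\sum_iA_i^2$. The map $\Phi$ is continuous. By Brouwer's theorem, it suffices to show that $\Phi(R)\in\mathcal K$.

Work in an orthonormal eigenbasis of $Q$, with eigenvalues $\lambda_\alpha\ge1$. Let $b_{\alpha\beta}=\sum_i(A_i)_{\alpha\beta}^2$, which is symmetric in $\alpha,\beta$. The matrices $Q^{-1/2}A_i$ are Frobenius-orthonormal, so
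$$\sum_{\alpha,\beta}b_{\alpha\beta}/\lambda_\alpha\le m^2,\qquad b_{\alpha\beta}\le\lambda_\alpha .$$
The second bound is Bessel's inequality.

Call $\alpha$ *heavy* if $\lambda_\alpha>2$, and *light* otherwise. Since $\sum_\alpha(\lambda_\alpha-1)\le m$, there are at most $m$ heavy indices, and their eigenvalues sum to at most $2m$.

The entries of $b$ in light rows sum to at most $2m^2$. By symmetry, so do those in light columns. Entries with both indices heavy sum to at most $m\cdot2m$. Thus $\operatorname{tr}\Phi(R)=\sum b_{\alpha\beta}\le6m^2$. ∎

For this basis, write $\mathcal A(Y)=(\operatorname{tr}A_iY)_i$ for any $d\times d$ matrix $Y$. Put $t=192m$. Let $X_1,X_2,\dots$ be independent $d\times t$ standard Gaussian matrices, and define
$$Z_j=X_jX_j^\top/t,\qquad Z=\sum_{j\ge1}2^{-j}Z_j .$$
The series converges almost surely, and $\mathbb EZ=I$. The law of $Z$ does not depend on $\mathcal S$.

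**Lemma 4 (Hidden Shifts).** For every vector $v$,
$$d_{\rm TV}\big(\mathcal A(Z),\mathcal A(Z)+v\big)\le\sqrt{2t}\,\|v\|.$$

*Proof.* Put $B(v)=Q^{-1}\sum_iv_iA_i$. By Lemma 3, $\mathcal A(B(v))=v$ and $\operatorname{tr}(B(v)^\top QB(v))=\|v\|^2$. Since $I\preceq Q$ and $R\preceq6mQ$,
$$\|B(v)\|_F\le\|v\|,\qquad \sum_i\|A_iB(v)\|_F^2\le6m\|v\|^2. \tag{9}$$
We also use the Gaussian variance bound, valid for every fixed $Y$,
$$\mathbb E\big[\operatorname{tr}(Y(Z_j-I))^2\big]\le2\|Y\|_F^2/t. \tag{10}$$

Define recursively
$$v_1=v,\qquad v_{j+1}=v_j-\mathcal A(B(v_j)Z_j)=-\mathcal A\big(B(v_j)(Z_j-I)\big).$$
The vector $v_j$ depends only on $X_1,\dots,X_{j-1}$. By (9) and (10),
$$\mathbb E\|v_{j+1}\|^2\le\frac{12m}t\,\mathbb E\|v_j\|^2=\frac1{16}\,\mathbb E\|v_j\|^2 .$$

Let $F=\mathcal A(Z)$, and let $\varphi$ be smooth and compactly supported, with $|\varphi|\le1$. Condition on all the matrices except $X_j$, and write $B=B(v_j)$. The vector field $X_j\mapsto BX_j$ has divergence $t\operatorname{tr}B$. Since each $A_i$ is symmetric, the derivative of $F$ along this field is $2^{1-j}\mathcal A(BZ_j)$. Gaussian integration by parts gives
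$$\mathbb E\langle\nabla\varphi(F),v_j-v_{j+1}\rangle=2^{j-1}t\;\mathbb E\big[\varphi(F)\operatorname{tr}(B(Z_j-I))\big].$$
By (9) and (10), the right side has absolute value at most $2^{j-1}\sqrt{2t}\,4^{1-j}\|v\|$. Sum over $j$. Since $v_j\to0$ in $L^2$ and $\nabla\varphi$ is bounded,
$$|\mathbb E\langle\nabla\varphi(F),v\rangle|\le2\sqrt{2t}\,\|v\| .$$
Apply this to the translates $\varphi(\cdot+sv)$ and integrate over $s\in[0,1]$. We obtain
$$|\mathbb E\varphi(F+v)-\mathbb E\varphi(F)|\le2\sqrt{2t}\,\|v\|.$$
The supremum of the left side over $\varphi$ is twice the total variation distance. ∎

**Proof of Theorem 2.** We first reduce to quadratic forms. Let $\Sigma\succeq0$ have trace at most one, and let $u$ be a vector. Choose an orthonormal eigenbasis of $\Sigma\oplus(1-\operatorname{tr}\Sigma)$. Draw $x'$ from it with probabilities equal to the eigenvalues, and attach a random sign. Take
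$$x=(1,x')/\sqrt2,\qquad y=1,$$
padding $x$ with zeros as needed. Let $\phi_2,\dots,\phi_L$ be constant unit vectors. The rank-one tensor
$$G=\phi_L\otimes\cdots\otimes\phi_2\otimes\sqrt2\,(1,u,0)$$
is realized by a DG-MLP: take every row of $W_\ell$ equal to the factor in mode $\ell$. For this instance,
$$\mathcal L=u^\top\Sigma u,\qquad \Lambda=2(1+\|u\|^2).$$
The moments are affine functions of $\Sigma$. Once its randomness is fixed, the sketch therefore reveals exactly the projection of $\Sigma$ onto a space $\mathcal S$ of at most $m^2$ dimensions. The distributions below do not depend on $\mathcal S$, and the total variation bounds hold for every $\mathcal S$. They remain valid when the decoder sees the sketch's randomness.

**Part (a).** Let $d=\lceil K_0m^{3/2}\rceil$ for a large constant $K_0$. Draw $u$ uniformly from the unit sphere of $\mathbb R^d$, independently of $Z$. For $b\in\{0,1\}$, put
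$$\Sigma_b=\frac{Z+100b\,uu^\top}{120d}.$$
Since $\operatorname{tr}A_i=\langle Q^{-1/2}A_i,Q^{1/2}\rangle$, Bessel's inequality gives $\sum_i(\operatorname{tr}A_i)^2\le\operatorname{tr}Q\le d+m$. The fourth-moment formula on the sphere then yields
$$\mathbb E\|\mathcal A(uu^\top)\|^2=\frac{2\operatorname{tr}R+\sum_i(\operatorname{tr}A_i)^2}{d(d+2)}\le\frac{13m^2+d}{d^2}.$$
Apply Lemma 4 conditionally on $u$. For $K_0$ large enough, the two laws of $(u,\mathcal A(\Sigma_b))$ have total variation distance at most
$$\frac{100\sqrt{384m(13m^2+d)}}{d}<0.3. \tag{11}$$

By Markov's inequality, with probability at least $0.9$ we have both $\operatorname{tr}Z\le20d$ and $u^\top Zu\le20$. On this event, both matrices $\Sigma_b$ have trace at most one. In units of $1/(120d)$, the risk is at most $20$ when $b=0$ and at least $100$ when $b=1$.

Suppose that on every instance, with probability at least $3/4$, the error were at most $\mathcal L/2$ plus $9$ units. Thresholding the estimate at $40$ units would identify $b$ with probability at least $0.675$ under each hypothesis. The total variation distance would then be at least $0.35$, contradicting (11). Since $\Lambda=4$, part (a) follows.

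**Part (b).** All $o(1)$ terms refer to $m\to\infty$ and are uniform in $q$. Put $d=m^3$ and $\gamma=1/(10m\sqrt{\ln m})$. Let $v,w$ be uniform on $\{\pm d^{-1/2}\}^d$, with independent coordinate pairs whose signs have correlation $b\gamma$, where $b\in\{0,1\}$.

Let $\Gamma$ be an independent standard Gaussian vector in the space of symmetric $(d+1)\times(d+1)$ matrices, with the Frobenius inner product. Set
$$\bar v=(1,v),\qquad u=(\sqrt q,w),\qquad \Sigma=\tfrac14\bar v\bar v^\top+d^{-2}I+d^{-4}\Gamma .$$
With probability $1-o(1)$, we have $\|\Gamma\|_F\le d^2$, so that $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le1$. Also, with probability $1-o(1)$, we have $\langle v,w\rangle=b\gamma+o(\gamma)$, because $d\gamma^2\to\infty$. Since $\gamma=o(\sqrt q)$, on these events
$$\mathcal L=\tfrac14\big(\sqrt q+\langle v,w\rangle\big)^2+O(d^{-2})=\tfrac q4+\big(\tfrac b2+o(1)\big)\gamma\sqrt q .$$
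Here $\mathcal L\in[q/5,q]$ and $\Lambda=4+2q$. A decoder with error at most $\gamma\sqrt q/5$ and success probability $3/4$ on these instances would force total variation distance at least $1/2-o(1)$ between the two hypotheses.

Let $F$ list the coordinates of the projection of $\Sigma$ in a Frobenius-orthonormal basis of $\mathcal S$. Up to a constant vector, $F$ is a function of $v$ of norm at most $1/2$, plus independent $N(0,d^{-8}I)$ noise. Gaussians maximize entropy at a given variance, so the mutual information satisfies
$$I(F;v)\le\tfrac{m^2}2\ln(1+d^8)\le13m^2\ln m .$$

We now use the strong data-processing inequality for uniform signs [22]; see also [18]. It states that $I(F;w)\le\gamma^2I(F;v)$ whenever the coordinate pairs of $v,w$ are independent with correlation $\gamma$, and $F$ is conditionally independent of $w$ given $v$.

Thus $I(F;w)\le0.13$ when $b=1$. This mutual information is the relative entropy of the law of $(F,w)$ under $b=1$ with respect to its law under $b=0$. By Pinsker's inequality, their total variation distance is below $0.26$, a contradiction for large $m$. ∎

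### A.4 Space and Time

Assume $m\ge L$, which is weaker than the condition in [1]. There are $O(Lm)$ links, each described by $O(1)$ words, so the hash seeds fit in the storage budget.

Applying an $a$-chain to $P(x)$ takes $O(\sum_\ell k_\ell+L^2a\log(La))$ operations. Since $\sum_ja_j=O(m^2/\log m)$, ingestion takes $O(L^2m^2+m\sum_\ell k_\ell)$ operations per sample. The corresponding cost in [1] is $O(m^2+Lm\log m+\sum_\ell k_\ell)$.

With $k=\max(C,k_1,\dots,k_L)$, a DG-MLP query takes $O(L^2k^2m^2+m^3)$ operations. The scale $\Lambda$ is also available, because $\|G\|_F^2$ is the sum of the entries of the product of the entrywise squared weight matrices. Theorem 1(c) multiplies storage and time by $n$.

## Appendix B. Design Alternatives and Limitations

**Summaries that depend on more than the moments.** If each arriving sample may be multiplied by fresh random signs, the summary is still additive but is no longer a moment sketch. The same bands then remove the $m^{-3/2}$ term.

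**Proposition 2 (Signed Samples).** For an empirical distribution, $O(m^2+mC)$ such statistics suffice for error $O(\sqrt{\nu\mathcal L}+\nu)$ at any fixed $\theta$, with probability $0.9$. Here $\nu=J\Lambda/m^2$.

*Proof.* If $m$ is bounded or $\nu=0$, Theorem 1 suffices. Otherwise, for each $j\le J$, additionally store $2^j$ independently signed sums over the samples of the vector $(z_j,z'_j,p,y)$. This takes $O(m^2+mC)$ numbers.

The estimator of [23] averages products of these sums and divides by the sample count. For linear combinations $\psi,\psi'$ of the stored functions, it estimates $\langle\psi,\psi'\rangle$ without bias and with variance at most $2^{1-j}\|\psi\|^2\|\psi'\|^2$.

Define $\widehat{\mathcal L}_j$ by keeping the terms $i<j$ of (3) and adding this estimate of $\langle N_{t_j}\rho_j,N_{t_j}\rho'_j\rangle$. Repeat the proof of Theorem 1 with last level $j$, using $\kappa_i\le30J2^i/m^2$ in both sums of (8). This gives unbiasedness and a variance contribution $O(\nu\mathcal L+2^j\nu^2)$. The signs add at most $2^{1-j}(\mathcal L+\kappa_j\Lambda)^2$. Hence
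$$\operatorname{Var}\widehat{\mathcal L}_j=O\big(\nu\mathcal L+2^j\nu^2+2^{-j}\mathcal L^2\big).$$

An independent copy at a large constant $j$ determines $\mathcal L+\nu$ within a constant factor, with probability $0.99$. Use it to choose $2^j\asymp1+\mathcal L/\nu$, which gives variance $O(\nu\mathcal L+\nu^2)$. If this choice exceeds $m$, then $\Lambda^2/m^3\le m\nu^2=O(\nu\mathcal L+\nu^2)$, and (3) itself has the required variance. Chebyshev's inequality completes the proof. ∎

**Limitations.** The results assume exact arithmetic, the constants are not optimized, and we report no experiments. Ingestion is slower than in [1] by the factors given in Appendix A.4. The estimator (3) need not be convex in $G$, so the closed-form final-layer solve of [1] does not carry over automatically. Corollary 1 concerns minimizers and does not provide an algorithm for finding them. The lower bounds use high-dimensional inputs, so they constrain dimension-free guarantees only. A factor $\log m$ remains between Theorem 1(b) and Theorem 2(b).
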